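# A Sharp Traffic Threshold for Provider Max-min Fair Recommendation with Weak Gaussian Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

LTP-MMF (Xu et al., 2024) adds exploration to a provider-fair ranker so that it can learn from the items it exposes. We determine how much traffic is needed before any exploration rule can help. Our model has $U$ equally active users and $P=\Theta(U)$ providers, each with the same fixed number of items. Embeddings are Gaussian, clipped far in the tail, and have fixed dimension $d$. The signal strength $\theta$ tends to zero, and each user–item pair yields $o(\theta^{-2})$ independent clicks. Suppose that $N$ lists of length $K$ are served under exposure caps and a fixed positive fairness weight. If $\theta^2KN/\sqrt{UP}$ tends to a limit below 1, every adaptive policy obtains a vanishing fraction of the optimal gain over blind recommendation. If the limit exceeds 1, the market is large and batches are short relative to $N$, an exactly fair policy obtains a constant fraction with one model update. With the caps alone, set at $\eta$ times the equal share, the threshold falls to $\eta^{-1/2}$, subject to an integrality condition. The main step is to show that, in this regime, adaptive sampling with row and column budgets does not move the spectral threshold of low-rank estimation.

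## 1 Introduction

A recommender system serves providers as well as users. Provider max-min fairness (MMF) rewards the platform for the exposure of its worst-off provider, and it is usually combined with a cap on each provider's exposure [2, 26]. Exposure also determines what the platform learns, because clicks are observed only on displayed items. Xu et al. [27] study this feedback loop. Their method, LTP-MMF, combines matrix factorization, dual prices for fairness and an upper-confidence bonus. Assuming that the estimated embeddings converge, they state an accuracy regret of order $d\sqrt{NT}$, up to logarithms, for $N$ arrivals in batches of size $T$.

How much could a better exploration rule achieve? When data are scarce, a natural strategy is to concentrate traffic on a few items and use them to learn about users. Fairness limits this strategy. The platform can still choose which users meet which providers, and it can base that choice on all earlier clicks. It might therefore hope to grow a well-understood part of the market without concentrating exposure.

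We show that, for weak Gaussian preferences, this freedom does not lower the traffic needed for a non-negligible gain. In the model of Section 3, let $k_{\rm user}$ be the number of exposures per user and $k_{\rm prov}$ the number a provider may receive. The deciding quantity is

$$\theta^4\,k_{\rm user}\,k_{\rm prov},$$

and its critical value is 1. Our contributions, all within that model, are as follows.

(1) Below the threshold, no policy improves on blind recommendation to first order, whatever its batch size or computing power (Theorem 1). Consequently, the worst-case regret under a positive fairness weight is at least $(\frac12-o(1))\,d\,(UP)^{1/4}\sqrt{KN}$ for each fixed $d$ (Corollary 1).

(2) Above the threshold, a fixed exploration schedule and one spectral update suffice, provided that $T=o(N)$ and each user sees a vanishing share of the catalogue (Theorem 2).

(3) We prove the underlying impossibility result for adaptive queries with a budget at each vertex (Theorem 3). The proof controls the posterior although the observation graph depends on earlier noise.

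## 2 Related Work

One line of research studies online allocation with fairness. Dual methods give square-root regret when scores are known [2, 26]. For unknown scores, Ben-Porat and Torkan [6] treat providers who leave when underexposed, and Harada et al. [11] treat max-min utility. Low-rank structure has been used with capacity constraints [10], with repetition limits [8, 15] and without constraints [12, 13]. These works bound regret or sample size up to constants or larger factors. They do not locate an exact threshold for learning under fair exposure.

Exact thresholds are known when the observed entries are chosen in advance. The spectral transition goes back to Baik, Ben Arous and Péché [1]. Its rectangular form is in [7], and information-theoretic limits are studied in [14, 16]. The results closest to ours allow general observation graphs. Polyanskiy and Wu [17] bound information by percolation on the graph, and Bandeira et al. [3] prove the spectral transition for nonhomogeneous matrices. In both, the graph is independent of the noise. A feedback loop removes this independence.

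Adaptive sampling for community detection was studied by Yun and Proutiere [28] under a total budget. Their algorithm spends a constant share of that budget on a small reference set, which exposure caps forbid. Simchowitz et al. [19] prove adaptive lower bounds for a different oracle, matrix–vector products. To our knowledge, no earlier work proves a lower bound at the spectral threshold for adaptive entry queries with row and column budgets.

Our proof combines several known ideas: the variational information bound of Barber and Agakov [4], the Bethe Hessian [18], resolvents followed along characteristics [25], the barrier method [5] and Talagrand's transport inequality [20].

## 3 Formulation

### 3.1 Users, Providers and Preferences

There are $U$ users and $P$ providers. Each provider owns $m$ items. We assume that $K$ divides $P$ and that $q=KU/P$ is an integer.

Each user or item $a$ has an independent hidden vector $z_a\sim\mathcal N(0,I_d)$. The embeddings and click rates are

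$$v_a=z_a\min\{1,\theta^{-1/2}/|z_a|\},\qquad s_{u,i}=\tfrac12\big(1+\theta\langle v_u,v_i\rangle\big).$$

Clipping keeps the rates in $[0,1]$. The score matrix has rank at most $d+1$.

### 3.2 Amortized Max-min Fairness

The $N$ arrivals form batches of size $T=rU$. Every user visits $r$ times per batch and receives $K$ distinct items at each visit. The exposure $e_p$ of provider $p$ in a batch may not exceed $\gamma=\eta KT/P$, where $\eta\ge1$. As in [27], the reward of a batch is

$$R=\frac1T\sum_{\text{exposures }(u,i)}s_{u,i}+\lambda\min_p\frac{e_p}{\gamma}.$$

Let $R_{\rm OPT}$ be its maximum when the scores are known. A *blind* policy ignores clicks and exposes all providers equally. Its expected reward is $R_0=K/2+\lambda/\eta$.

### 3.3 Batched Feedback

The first $L\ge1$ exposures of a pair produce independent Bernoulli$(s_{u,i})$ clicks, revealed at the end of their batches. Later exposures earn reward but give no further information. This covers a single persistent label per pair ($L=1$). It also covers fresh clicks under a frequency cap.

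A policy may know the prior, all parameters and the arrival order. If $\bar R$ is its average batch reward, define

$$\operatorname{Gain}=\mathbb E\bar R-R_0,\qquad \operatorname{Regret}=N\,\mathbb E[R_{\rm OPT}-\bar R].$$

Regret is thus measured in clicks.

Throughout, $d,K,m,q,\eta$ and $\lambda\ge0$ are fixed, and

$$\theta\to0,\qquad U\to\infty,\qquad \theta^2L\to0,\qquad \frac{\theta^2KN}{\sqrt{UP}}\to\nu\in(0,\infty).\tag{1}$$

Set $\eta_*=1$ if $\lambda>0$, and $\eta_*=\eta$ if $\lambda=0$.

## 4 Our Results: The Traffic Threshold

We state the two sides of the threshold and then the three statements behind the lower bound. All proofs are in the Appendix.

### 4.1 Below the Threshold

**Theorem 1 (No first-order gain).** *Assume (1) and $\eta_*\nu^2<1$. Then $\operatorname{Gain}\le o(\theta)$, uniformly over policies, whereas*

$$\mathbb ER_{\rm OPT}-R_0\ge(1-o(1))\,Kd\theta/2 .$$

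**Corollary 1 (Regret lower bound).** *Fix $d,K,m,q,\eta,\lambda$. Let $U\to\infty$, $N/U\to\infty$ and $L=o(N/U)$. For every policy there is a score matrix of rank at most $d+1$ on which*

$$\operatorname{Regret}\ge\big(\tfrac12-o(1)\big)\,d\,(UP/\eta_*)^{1/4}\sqrt{KN}.$$

**Remark 1.** For $T=U$, this is $d\sqrt{NT}$ times a constant that does not depend on $d$. That is the order of the accuracy term stated in [27], without its logarithms. The proof uses $\eta$ only as an upper bound. It therefore also covers the choice $\eta=1+1/P$ of [27], with $\eta_*=1$.

### 4.2 Above the Threshold

**Theorem 2 (One update suffices).** *Assume (1), $T=o(N)$ and $\theta^2U\to\infty$. Let $h$ be an integer with $q\le h\le\eta q$, and let $h=q$ if $\lambda>0$. If $(h/q)\nu^2>1$, a policy that updates its model once has $\operatorname{Gain}=\Omega(\theta)$. When $h=q$, it exposes all providers equally in every batch.*

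**Remark 2.** The optimal gain is $\Theta(\theta)$, so this is a constant fraction of it. Under these assumptions, the critical value is $\nu=\eta_*^{-1/2}$ whenever $\lambda>0$ or $\eta q$ is an integer. In the latter case, adding any fixed positive MMF weight to the caps multiplies the critical traffic by exactly $\sqrt\eta$.

### 4.3 Adaptive Queries with Vertex Budgets

Regard the users and items as the $n$ vertices of a bipartite graph. For an edge $e=\{a,b\}$, put $g_e=\langle v_a,v_b\rangle$. A query of $e$ returns a fresh sign $\xi_e$ with mean $\theta g_e$. Repeated queries count as different edges.

A *query process* is a deterministic strategy with two properties.

- It has at most $C_0/\theta^2$ rounds, where $C_0$ is fixed. Each round queries a matching chosen from the answers of earlier rounds.
- It queries each pair at most $L$ times, where $\theta^2L\to0$.

Fix $\kappa_U,\kappa_I>0$ with $\kappa_U\kappa_I<1$. Write $\kappa_a=\kappa_U$ for users and $\kappa_a=\kappa_I$ for items. Let $\deg(a)$ count all queries at $a$.

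**Theorem 3 (Adaptive spectral barrier).** *Let $\theta\to0$, with $n$ arbitrary. Suppose that a query process satisfies*

$$\mathbb E\sum_a\big(\theta^2\deg(a)-\kappa_a\big)_+=o(n).\tag{2}$$

*Then $\mathbb E\sum_{e\in A}g_e=o(n)$, uniformly over matchings $A$ chosen from its answers.*

The proof approximates the posterior by a Gaussian. Two lemmas control the precision matrix of that Gaussian.

Reveal the answers within a round one at a time. Call a quantity attached to $e$ *predictable* if the earlier answers determine it. Write $e\le t$ for the edges of the first $t$ rounds. Let $E_e$ have ones in positions $(a,b)$ and $(b,a)$ and zeros elsewhere.

Let $\varepsilon_e$ be real martingale differences for this filtration, with $|\varepsilon_e|\le2$ and conditional variances $\sigma_e^2\le1$. For a fixed complex diagonal matrix $\Omega$ whose diagonal entries have modulus in $[\frac12,2]$, define

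$$H_t(\Omega)=\Omega+\sum_{e\le t}\big(\theta^2\sigma_e^2E_e\Omega^{-1}E_e-\theta\varepsilon_eE_e\big).$$

We measure errors in the norm $\|X\|_{\rm m}=\max_\pi\sum_a|X_{a,\pi(a)}|$, where $\pi$ ranges over permutations.

**Lemma 1 (Resolvent).** *If $\|H_t(\Omega)^{-1}\|$ is bounded by a fixed constant for all $t$ and all outcomes, then*

$$\max_t\mathbb E\|H_t(\Omega)^{-1}-\Omega^{-1}\|_{\rm m}=o(n).$$

**Lemma 2 (Barrier).** *There is $c>0$, depending only on $\kappa_U,\kappa_I$, with the following property for small $\theta$. Suppose that $\theta^2\sum_{e\ni a}\sigma_e^2\le\kappa_a$ always holds for all $a$. One can predictably discard an expected $o(n/\theta^2)$ edges, setting their $\varepsilon_e$ and $\sigma_e$ to zero, so that $H_t=H_t(I)\succeq2cI$ always. For the resulting sequence, uniformly in $t$,*

$$\mathbb E\|H_t^{-1}-I\|_{\rm m}=o(n),\qquad \mathbb E\log\det H_t=\theta^2\,\mathbb E\sum_{e\le t}\sigma_e^2+o(n).$$

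### 4.4 Discussion

Theorem 1 applies to any replacement of the three modules of LTP-MMF. Below the threshold, a different estimator, re-ranker or bonus cannot produce a first-order gain. Nor does the threshold depend on the batch size, as long as $T$ is a multiple of $U$ and $T=o(N)$.

The results are asymptotic, and we report no experiments. They do not say that the gain is exactly zero at a fixed $\theta$. Since $d$ is fixed, Corollary 1 does not exclude trading powers of $d$ for logarithmic factors. The limit on repetitions is used in the proof: with order $\theta^{-2}$ clicks, a pair's score could be estimated without any other user's data. We do not treat the critical point, other priors or a growing number of items per provider.

## 5 Conclusion

For weak Gaussian preferences, balanced arrivals and limited repetitions, we found the exact traffic at which a large provider-fair market begins to benefit from its clicks to first order. Adaptive exploration does not lower this level, and a fixed schedule attains it. Allowing exposure to concentrate does lower it, by the square root of the permitted concentration.

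## A Appendix

Constants $C$ depend only on fixed parameters and may change between lines. We take $\theta$ small. Error terms are uniform in the round. All statements are proved along arbitrary sequences with $\theta\to0$, which gives uniformity over strategies.

We write $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. The norm $\|X\|_{\rm m}$ is at most the nuclear norm of $X$. It is also at most each of

$$n\|X\|,\qquad \sqrt n\,\|X\|_F,\qquad n^{3/4}\Big(\sum_{a,b}|X_{ab}|^4\Big)^{1/4}.$$

For a symmetric or Hermitian $X$ and a matching $A$,

$$\sum_{\{a,b\}\in A}\big(|X_{aa}|+|X_{bb}|+2|X_{ab}|\big)\le2\|X\|_{\rm m}.\tag{3}$$

In a query process, every function $f\ge0$ satisfies

$$\theta^2\sum_{e=\{a,b\}}\big(f(z_a)+f(z_b)\big)\le C_0\sum_af(z_a).\tag{4}$$

### A.1 Proof of Theorem 1 and Corollary 1

**Reduction to queries.** Gain is an average over the policy's random seed, so we may assume that the policy is deterministic. Here $n=U+mP=\Theta(U)$ and $N=\Theta(n/\theta^2)$.

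The exposures of a batch form a bipartite multigraph determined by earlier batches. Its degrees are at most $r\max\{K,\lceil\eta q\rceil\}$. By König's edge-colouring theorem, it splits into that many matchings. There are $O(\theta^{-2})$ matchings in all. Removing exposures beyond the $L$th of each pair gives a query process.

Let $\Phi\ge0$ be the average over batches of $1-\min_pe_p/(qr)$. Then

$$\operatorname{Gain}=\frac{\theta}{2N}\,\mathbb E\sum_{\text{exposures }e}g_e-\frac\lambda\eta\,\mathbb E\Phi.\tag{5}$$

Since $2|g_e|\le|z_a|^2+|z_b|^2$, the first term is $O(\theta)$. This holds even for an allocation that knows the scores.

Choose $\kappa_U>\lim\theta^2KN/U$ and $\kappa_I>\eta_*\lim\theta^2KN/P$ with $\kappa_U\kappa_I<1$. If $\lambda=0$, the caps give (2).

If $\lambda>0$, we may assume that $\operatorname{Gain}\ge0$. Then (5) gives $\mathbb E\Phi=O(\theta)$. In each batch,

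$$\sum_p(e_p-qr)_+=\sum_p(qr-e_p)_+\le P\big(qr-\min_pe_p\big).$$

Hence the providers' total exposures exceed $KN/P$ by at most $KN\Phi$ altogether. This again gives (2).

Apply Theorem 3 to each of the $O(\theta^{-2})$ exposure matchings. The expected sum in (5) is $o(N)$, so $\operatorname{Gain}\le o(\theta)$.

**The optimum.** Use only the first item of each provider. Partition $\mathbb R^d$ into finitely many cells $J$ of positive Gaussian measure. Form groups of $q$ users and $K$ items, with as many groups as possible having all their hidden vectors in one cell. Group the remaining vertices by index. By the law of large numbers, their expected number is $o(U)$.

Always show each user the items of its group. This allocation is exactly fair. Its expected value of $g_e$ per exposure tends to

$$\sum_J\Pr(z\in J)\,\big|\mathbb E[z\mid z\in J]\big|^2 .$$

Refining the partition brings this arbitrarily close to $d$. Theorem 1 follows.

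**The corollary.** Fix $\nu<\eta_*^{-1/2}$ and set $\theta^2=\nu\sqrt{UP}/(KN)$. Then (1) holds, and the regret averaged over the prior is at least $(1-o(1))NKd\theta/2$. Some score matrix attains this average. Finally, let $\nu$ increase to $\eta_*^{-1/2}$. ∎

### A.2 Proof of Theorem 2

We use two published results.

- *Spiked matrices* [7]. Let $X$ be an $n_1\times n_2$ matrix of independent uniform signs, where $n_1\to\infty$ and $n_1/n_2$ is fixed. Let $x,y$ be standard Gaussian matrices with $d$ columns, with $X,x,y$ independent. If $\theta^2\sqrt{n_1n_2}\to\beta>1$, then in probability
$$\|X\|^2\sim n_1+n_2+2\sqrt{n_1n_2},\qquad \|X+\theta xy^\top\|^2\sim n_1+n_2+(\beta+\beta^{-1})\sqrt{n_1n_2}.$$
The first limit is the classical one for the edge of the spectrum [22].
- *Matrix Bernstein* [21]. Suppose an $n_1\times n_2$ matrix has independent centred entries bounded by 3, with variances summing to at most $V$ in each row and column. Its expected norm is $O\big(\sqrt{V\log(n_1+n_2)}+\log(n_1+n_2)\big)$.

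**Exploration.** A *pass* consists of one visit by every user. Choose $\omega>0$ with $\beta=(1-\omega)\nu\sqrt{h/q}>1$. Explore for $\ell=(1-\omega+o(1))N/U$ passes, where $r$ divides $\ell$.

Use one item per provider. Form $\lfloor U/(h\ell)\rfloor-1$ disjoint blocks, each with $n_1=h\ell$ users and $n_2=K\ell$ items. Then $\theta^2\sqrt{n_1n_2}\to\beta$.

There remain $U'=o(U)$ users and at least $\max\{K,KU'/h\}$ providers. In every pass, serve these users by cycling through these providers. Each provider gets at most $h$ exposures per pass, and exactly $q$ if $h=q$.

Split each block into $\ell$ groups of $h$ users and $\ell$ groups of $K$ items. In pass $j$, show item group $i+j\bmod\ell$ to user group $i$. Each pair in the block is observed once, and each item gets $h$ exposures per pass. Exposures that do not depend on clicks have $\mathbb Eg_e=0$.

**Estimation.** Fix a block. Let $x,y$ contain its hidden vectors as rows, and let $\Xi$ be its matrix of signed clicks. Generate $\Xi$ from an independent sign matrix $X$ by replacing entry $e$ with $\operatorname{sign}(g_e)$ with probability $\theta|g_e|$.

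Given the embeddings, the entries $\Xi_e-X_e-\theta g_e$ are independent, centred and bounded by 3. Their variances are at most $4\theta|g_e|$. With probability tending to one, no vector in the block is clipped and $\max|g_e|=O(\log(1/\theta))$. Since $n_1,n_2=\Theta(\theta^{-2})$, matrix Bernstein gives

$$\|\Xi-X-\theta xy^\top\|=o(1/\theta)\quad\text{in probability}.$$

Let $f,f'$ be top left and right singular vectors of $\Xi$, scaled to lengths $\sqrt{n_1},\sqrt{n_2}$. Then

$$\frac{\theta f^\top xy^\top f'}{\sqrt{n_1n_2}}\ge\|X+\theta xy^\top\|-\|X\|-o(1/\theta).$$

Because $\beta+\beta^{-1}>2$, we have $f^\top xy^\top f'\ge2c_1n_1n_2$ with probability tending to one, for a constant $c_1>0$.

Set to zero the entries of $f$ that exceed a constant $M\ge1$ in absolute value. Subtract the mean of the result to obtain $\tilde f$. At most $n_1/M^2$ entries are removed, and the mean has absolute value at most 1. Hölder's inequality gives

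$$|x^\top(f-\tilde f)|\le\sqrt{n_1}\Big(\frac{n_1}{M^2}\sum_u|x_u|^4\Big)^{1/4}+\Big|\sum_ux_u\Big|\le\frac{Cn_1}{\sqrt M}$$

with probability tending to one. Likewise $|x^\top f|\le Cn_1$. Treat $f'$ in the same way. For $M$ large enough, $\tilde f^\top xy^\top\tilde f'\ge c_1n_1n_2$ with probability tending to one.

**Recommendation.** Define

$$\pi_{ui}=\frac K{n_2}\Big(1+\frac{\tilde f_u\tilde f'_i}{4M^2}\Big).$$

This matrix has entries in $[0,1]$, row sums $K$ and column sums $h$. By integrality of bipartite flows, it is a convex combination of zero–one matrices with the same sums. Draw one and use it in all remaining passes.

The variable $(n_1n_2)^{-1}\sum_{u,i}\tilde f_u\tilde f'_ig_{ui}$ has a bounded second moment. It is at least $c_1$ with probability tending to one, so its mean is at least $c_1-o(1)$. Hence $\mathbb E\sum_{u,i}\pi_{ui}g_{ui}=\Omega(n_1)$. Summing over blocks and the remaining passes in (5) gives $\operatorname{Gain}=\Omega(\theta)$. ∎

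### A.3 Proof of Theorem 3

Let $\mu_t$ be the posterior law of $z=(z_a)$ after round $t$. Let $\bar g_e$ be the conditional mean of $g_e$ just before $e$ is answered. Take $c$ from Lemma 2.

**A Gaussian approximation.** Discard $e$ if either of the following holds at an endpoint $a$. Both count all queries at $a$ up to and including $e$.

- (a) The number of queries exceeds $\kappa_a/\theta^2$.
- (b) The sum $\theta^2\sum|\bar g_{e'}|$ exceeds $c$.

Put $\varepsilon_e=\xi_e-\theta\bar g_e$ on the other edges, so that $\sigma_e^2=1-\theta^2\bar g_e^2$. Put $\varepsilon_e=0$ on discarded edges. Apply Lemma 2 to this sequence. Let $\alpha_e$ be the predictable indicator that $e$ survives all three rules. Discarding is only a device in the analysis: the posterior uses every answer.

By (2) and Lemma 2, the rules other than (b) discard an expected $o(n/\theta^2)$ edges. Define

$$\widehat H_t=I+\sum_{e\le t}\alpha_e\big(\theta^2E_e^2-\theta\xi_eE_e\big)
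=H_t+\theta^4\sum_{e\le t}\alpha_e\bar g_e^2E_e^2-\theta^2\sum_{e\le t}\alpha_e\bar g_eE_e .$$

By rule (b) and $\theta|\bar g_e|\le1$, the first correction is diagonal with entries in $[0,c\theta]$. The second has absolute row sums at most $c$. Thus $\widehat H_t\succeq cI$.

The second correction has squared Frobenius norm at most $2\theta^4L\sum_e\bar g_e^2$. Jensen's inequality and (4) give $\theta^2\mathbb E\sum_e\bar g_e^2\le Cn$. Hence $\mathbb E\|\widehat H_t-H_t\|_F^2=o(n)$.

On matrices $\succeq cI$, the inverse is $c^{-2}$-Lipschitz and $\log\det$ is $\sqrt n/c$-Lipschitz in Frobenius norm. So $G_t=\widehat H_t^{-1}$ satisfies

$$\mathbb E\|G_t-I\|_{\rm m}=o(n),\qquad \mathbb E\log\det\widehat H_t=\theta^2\,\mathbb E\sum_{e\le t}\alpha_e+o(n).\tag{6}$$

Let $Q_t$ be the law of an $n\times d$ matrix with independent $\mathcal N(0,G_t)$ columns.

**An entropy identity.** Queries depend only on earlier answers, so Bayes' rule gives

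$$\frac{d\mu_t}{d\mu_0}=\frac1{Z_t}\prod_{e\le t}(1+\theta\xi_eg_e),\qquad Z_t=\prod_{e\le t}(1+\theta\xi_e\bar g_e).$$

If a sign $\xi$ has mean $x$, then $x^2/2\le\mathbb E\log(1+x\xi)\le x^2/2+x^4$. Define

$$F_t=\mathbb E\log Z_t+\mathbb E\,\mathrm{KL}(\mu_t\|Q_t).$$

Then $F_0=0$, and

$$F_t\ge\frac{\theta^2}2\,\mathbb E\sum_{e\le t}\bar g_e^2+\mathbb E\,\mathrm{KL}(\mu_t\|Q_t).\tag{7}$$

The normalizer cancels in $F_t$, leaving

$$F_t=\mathbb E\sum_{e\le t}\log(1+\theta\xi_eg_e)-\mathbb E\log\frac{dQ_t}{d\mu_0}(z).$$

The Gaussian density ratio is

$$\log\frac{dQ_t}{d\mu_0}=\frac d2\log\det\widehat H_t+\sum_{e\le t}\alpha_e\Big(\theta\xi_e\langle z_a,z_b\rangle-\frac{\theta^2}2\big(|z_a|^2+|z_b|^2\big)\Big).$$

Given $z$ and the past, $\xi_e$ has mean $\theta g_e$. Also $\theta^4\mathbb E\sum_eg_e^4=O(\theta^2n)$ by (4). Together with (6), these facts give

$$F_t=\frac{\theta^2}2\,\mathbb E\sum_{e\le t}\Big[g_e^2+\alpha_e\big(|z_a|^2+|z_b|^2-d-2g_e\langle z_a,z_b\rangle\big)\Big]+o(n).$$

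Replacing $g_e$ by $\langle z_a,z_b\rangle$ costs $o(n)$, by (4) with $f(z)=|z|^4\mathbf 1\{|z|>\theta^{-1/2}\}$.

Put $\delta_a=z_az_a^\top-I_d$, and use the trace inner product. Then

$$\langle z_a,z_b\rangle^2=\langle\delta_a,\delta_b\rangle+d+\operatorname{tr}\delta_a+\operatorname{tr}\delta_b,\qquad |z_a|^2+|z_b|^2-d=d+\operatorname{tr}\delta_a+\operatorname{tr}\delta_b .$$

Therefore

$$F_t=\frac{\theta^2}2\,\mathbb E\sum_{e\le t}\Big[(1-2\alpha_e)\langle\delta_a,\delta_b\rangle+(1-\alpha_e)\big(d+\operatorname{tr}\delta_a+\operatorname{tr}\delta_b\big)\Big]+o(n).\tag{8}$$

In particular, $F_t\le Cn$.

**Growth over a short interval.** Let $s\le t$ satisfy $\theta^2(t-s)\le\tau\le1$. Summing over edges in rounds $s+1,\dots,t$, set

$$W=\theta^2\sum_e(1-2\alpha_e)E_e,\qquad \chi_a=\theta^2\sum_{e\ni a}(1-\alpha_e).$$

Both are determined by the first $t$ rounds. They satisfy $\|W\|\le\tau$, $\|W\|_F^2\le\theta^2Ln$ and $0\le\chi_a\le\tau$. Viewing $\delta$ as an $n\times d^2$ matrix, (8) gives

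$$F_t-F_s=\frac14\mathbb E\langle\delta,W\delta\rangle+\frac12\mathbb E\sum_a\chi_a\Big(\frac d2+\operatorname{tr}\delta_a\Big)+o(n).\tag{9}$$

If vertex $a$ triggers rule (b) by round $t$, Cauchy–Schwarz gives $\theta^2\sum_{e\le t,\,e\ni a}\bar g_e^2\ge c^2/C_0$. By (7), the expected number of such vertices is at most $CF_t$. Each has at most $\tau/\theta^2$ edges in the interval. Thus

$$\mathbb E\sum_a\chi_a\le C\tau F_t+o(n).\tag{10}$$

Talagrand's inequality [20] states that a Gaussian $Q$ with precision $\succeq cI$ satisfies $\mathcal W_2(\mu,Q)^2\le(2/c)\,\mathrm{KL}(\mu\|Q)$ for every law $\mu$. Here $\mathcal W_2$ is the quadratic Wasserstein distance. Conditionally on the first $t$ rounds, we can therefore couple $z$ with $z'\sim Q_t$ so that

$$\mathbb E\|z-z'\|_F^2\le(2/c)F_t.\tag{11}$$

Define $\delta'$ from $z'$, and let $D=\delta-\delta'$. Then $\|D_a\|_F\le|z_a-z'_a|\,(|z_a|+|z'_a|)$. For $\Lambda\ge1$, split according to whether both $|z_a|^2$ and $|z'_a|^2$ are at most $\Lambda$. The vector $z_a$ is standard Gaussian, and $z'_a$ is conditionally Gaussian with variance at most $1/c$. Hence, for a constant $c'>0$,

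$$\mathbb E\|D\|_F^2\le C\big(\Lambda F_t+ne^{-c'\Lambda}\big).\tag{12}$$

Given the first $t$ rounds, $\delta'_a$ has mean $((G_t)_{aa}-1)I_d$. Each column of $\delta'$ has covariance equal to once or twice the entrywise square of $G_t$. That square has row sums at most $c^{-2}$. By (6),

$$\mathbb E\|W\delta'\|_F^2\le C\,\mathbb E\big(\|G_t-I\|_{\rm m}+\|W\|_F^2\big)=o(n),\qquad \mathbb E\sum_a\chi_a\operatorname{tr}\delta'_a=o(n).$$

Now use

$$\langle\delta,W\delta\rangle=\langle D,WD\rangle+\langle\delta+D,W\delta'\rangle,\qquad 2|\operatorname{tr}D_a|\le d+\|D_a\|_F^2,$$

and $\mathbb E\|\delta+D\|_F^2\le Cn$. Substituting (10) and (12) into (9) gives

$$F_t-F_s\le C_1\tau\big(\Lambda F_t+ne^{-c'\Lambda}\big)+o(n),\tag{13}$$

where $C_1\ge1$ does not depend on $\tau$ or $\Lambda$.

**Conclusion.** Let $u(x)=\limsup_{\theta\to0}\max_{t\le x/\theta^2}F_t/n$. Choosing $\tau=1/(2C_1\Lambda)$ in (13) gives

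$$u(x+\tau/2)\le2u(x)+e^{-c'\Lambda}.$$

If $u(x_0)=0$, then $\lceil c'\Lambda\rceil$ iterations yield

$$u\big(x_0+c'/(4C_1)\big)\le2^{\lceil c'\Lambda\rceil}e^{-c'\Lambda}.$$

The right side tends to zero as $\Lambda\to\infty$. Since $u(0)=0$, finitely many such steps give $u(C_0)=0$.

At the final round $t$, (11) now gives $\mathbb E\|z-z'\|_F^2=o(n)$. For a matching $A$ chosen from the answers, removing the clipping and applying Cauchy–Schwarz gives

$$\mathbb E\sum_{e\in A}g_e=\mathbb E\sum_{\{a,b\}\in A}\langle z'_a,z'_b\rangle+o(n)=d\,\mathbb E\sum_{\{a,b\}\in A}(G_t)_{ab}+o(n).$$

This is $o(n)$ by (3) and (6). ∎

### A.4 Proof of Lemma 1

Write $G_s=H_s(\Omega)^{-1}$, which is symmetric. Summing over round $s+1$, put

$$\Xi_s=\sum_e\varepsilon_eE_e,\qquad S_s=\sum_e\sigma_e^2E_e\Omega^{-1}E_e.$$

The round is a matching, so both have norm at most 2. In operator norm,

$$G_{s+1}-G_s=\theta G_s\Xi_sG_s+\theta^2G_s(\Xi_sG_s\Xi_s-S_s)G_s+O(\theta^3).\tag{14}$$

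The remainders contribute $O(\theta n)$ in total to $\|\cdot\|_{\rm m}$.

**The second-order term.** Let $\mathbb E_s$ denote expectation given the first $s$ rounds. Martingale differences are orthogonal, so

$$\mathbb E_s[\Xi_sG_s\Xi_s-S_s]=\sum_e\mathbb E_s[\sigma_e^2]\,E_e(G_s-\Omega^{-1})E_e .$$

By (3), this has nuclear norm at most $2\|G_s-\Omega^{-1}\|_{\rm m}$. The conditional mean of the second term of (14) therefore has $\|\cdot\|_{\rm m}$-norm at most $C\theta^2\|G_s-\Omega^{-1}\|_{\rm m}$.

The centred parts of these terms are orthogonal, and each has squared Frobenius norm at most $C\theta^4n$. Their sum has expected $\|\cdot\|_{\rm m}$-norm $O(\theta n)$.

**The first-order term.** Let $\tau=(\theta^2L)^{1/6}$. Divide the rounds into $O(1/\tau)$ blocks of length at most $\lceil\tau/\theta^2\rceil$. Let $\bar G_s$ be the resolvent at the start of the block containing $s$.

By orthogonality, the change in $H_s(\Omega)$ since that start has expected squared Frobenius norm at most $C\tau n$. The resolvent identity gives $\mathbb E\|G_s-\bar G_s\|_F^2\le C\tau n$. Using orthogonality again,

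$$\mathbb E\Big\|\theta\sum_{s<t}\big(G_s\Xi_sG_s-\bar G_s\Xi_s\bar G_s\big)\Big\|_F^2\le C\tau n .$$

Replacing $G_s$ by $\bar G_s$ thus costs at most $Cn\sqrt\tau$.

Within a block, or an initial part of one, the $(i,j)$ entry of the resulting sum is the martingale

$$M_{ij}=\theta\sum_{e=\{a,b\}}\varepsilon_e\big(\bar G_{ia}\bar G_{bj}+\bar G_{ib}\bar G_{aj}\big).$$

Let $V_{ij}$ be the sum of the squared moduli of its increments. Then

$$V_{ij}\le8\theta^2\sum_{e=\{a,b\}}\big(|\bar G_{ia}|^2|\bar G_{bj}|^2+|\bar G_{ib}|^2|\bar G_{aj}|^2\big).$$

Each pair occurs at most $L$ times, so $V_{ij}\le C\theta^2L$. Summing the same bound over $i,j$ gives $\sum_{i,j}V_{ij}\le Cn$.

Burkholder's inequality [9], $\mathbb E|M_{ij}|^4\le C\,\mathbb EV_{ij}^2$, now yields $\mathbb E\sum_{i,j}|M_{ij}|^4\le C\theta^2Ln$. So $\mathbb E\|M\|_{\rm m}\le Cn(\theta^2L)^{1/4}$. The total first-order contribution is at most

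$$Cn\big(\sqrt\tau+(\theta^2L)^{1/4}/\tau\big)=o(n).$$

**Combining the terms.** The numbers $x_t=\mathbb E\|G_t-\Omega^{-1}\|_{\rm m}$ satisfy $x_t\le o(n)+C\theta^2\sum_{s<t}x_s$. Gronwall's inequality finishes the proof. ∎

### A.5 Proof of Lemma 2

**A family of shifts.** Let $\Omega_\zeta=\operatorname{diag}(1+\zeta\sqrt{\kappa_a})$. The off-diagonal entries of $H_t(\Omega_\zeta)$ are real and do not depend on $\zeta$. At a user, the diagonal entry is

$$1+\zeta\sqrt{\kappa_U}+\frac{x}{1+\zeta\sqrt{\kappa_I}}\qquad\text{for some }x\in[0,\kappa_U].$$

Its derivative at zero is at least $\sqrt{\kappa_U}\,(1-\sqrt{\kappa_U\kappa_I})>0$. The same holds at items with the roles exchanged. This is the only use of $\kappa_U\kappa_I<1$.

Choose $\zeta_0,c_0>0$ so that, for $|\zeta|\le2\zeta_0$, these derivatives have real part at least $c_0$ and the diagonal entries of $\Omega_\zeta$ have modulus in $[\frac12,2]$. Put $\Omega=\Omega_{-\zeta_0}$ and $c=c_0\zeta_0/4$. For $0<y\le\zeta_0$, put $\Omega'=\Omega_{-\zeta_0+\mathrm iy}$. Whichever edges are discarded,

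$$H_t(I)\succeq H_t(\Omega)+4cI,\qquad \operatorname{Im}H_t(\Omega')\succeq c_0yI,\qquad \|H_t(\Omega')-H_t(\Omega)\|\le Cy.\tag{15}$$

**The discarding rule.** Maintain a matrix $B$, initially $\Omega$, and a vector $w$, initially zero. Write $\Gamma=B^{-1}$. Just before $e=\{a,b\}$ is answered, compute

$$\rho_e=|\Gamma_{aa}-\Omega_{aa}^{-1}|+|\Gamma_{bb}-\Omega_{bb}^{-1}|+|\Gamma_{ab}|.$$

Keep $e$ if $\rho_e\le1$ and $w_a,w_b\le c$. In that case, add $\theta^2(\rho_e+\sqrt\theta)$ to $w_a$ and $w_b$, and subtract from $B$ the matrix

$$X=\theta\varepsilon_eE_e-\theta^2\sigma_e^2E_e\Omega^{-1}E_e-\theta^2(\rho_e+\sqrt\theta)E_e^2 .$$

Otherwise change nothing. At the end of round $t$, we have $B=H_t(\Omega)+\operatorname{diag}(w)$ and $0\le w_a\le2c$.

For a kept edge, identify $X$ and $E_e$ with their $2\times2$ blocks on $\{a,b\}$. Let $\Gamma_e$ and $\Omega_e$ be the corresponding blocks of $\Gamma$ and $\Omega$. Since $\|\Gamma_e\|\le3$ and $\|X\|=O(\theta)$, the update keeps $B$ positive definite. By (15), $H_t(I)\succeq2cI$.

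Let $\Pi$ be the $n\times2$ matrix of coordinate vectors for $a,b$. By the Woodbury identity, $\Gamma$ changes by

$$\Gamma\Pi\big(X+X\Gamma_eX+O(\theta^3)\big)\Pi^\top\Gamma .$$

The middle factor has conditional mean

$$\theta^2\sigma_e^2E_e(\Gamma_e-\Omega_e^{-1})E_e-\theta^2(\rho_e+\sqrt\theta)I_2+O(\theta^3)\preceq0 .$$

So $\Gamma$ is a supermartingale in the positive semidefinite order. In particular,

$$\mathbb E\operatorname{tr}\Gamma\le\operatorname{tr}\Omega^{-1}.\tag{16}$$

**A lower bound on $\Gamma$.** Fix $y$ and let $G=H_t(\Omega')^{-1}$. In this step and the next, $C$ does not depend on $y$, although the $o(n)$ terms may. By (15), $\|G\|\le1/(c_0y)$. Lemma 1 gives $\mathbb E\|G-\Omega'^{-1}\|_{\rm m}=o(n)$.

The identity $G^*(\operatorname{Im}H_t(\Omega'))G=-\operatorname{Im}G$ and the symmetry of $G$ imply

$$\sum_b|G_{ab}|^2\le\frac{|\operatorname{Im}G_{aa}|}{c_0y}\le C+\frac Cy\big|(G-\Omega'^{-1})_{aa}\big|.\tag{17}$$

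During round $t+1$, the matrix $B$ changes by $O(\theta)$ in norm, because the updates occupy disjoint blocks. Let $\bar w_a=w_a+C(y+\theta)$, with $w$ taken at the end of round $t$. By (15), throughout round $t+1$,

$$B\preceq\operatorname{Re}H_t(\Omega')+\operatorname{diag}(\bar w).$$

Expanding $(G-\Gamma)^*B(G-\Gamma)\succeq0$ gives $\Gamma\succeq G+G^*-G^*BG$. Also $G^*(\operatorname{Re}H_t(\Omega'))G=\operatorname{Re}G$. Hence, throughout that round,

$$\Gamma\succeq Y:=\operatorname{Re}G-G^*\operatorname{diag}(\bar w)G .$$

The matrix $Y$ is Hermitian and is determined by the first $t$ rounds. Its subtracted term has nuclear norm $\sum_a\bar w_a\sum_b|G_{ab}|^2$. Since $\bar w$ is bounded, (17) gives

$$\mathbb E\|Y-\Omega^{-1}\|_{\rm m}\le C\Big(\mathbb E\sum_aw_a+yn\Big)+o(n).\tag{18}$$

**Few edges are discarded.** Just before an edge $e$ of round $t+1$, put $Z=\Gamma-Y\succeq0$. Then $|Z_{ab}|\le(Z_{aa}+Z_{bb})/2$. Writing $Y'=Y-\Omega^{-1}$, we obtain

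$$\rho_e\le\tfrac32(Z_{aa}+Z_{bb})+|Y'_{aa}|+|Y'_{bb}|+|Y'_{ab}|.$$

The matching is fixed at the start of the round. By the supermartingale property, the conditional mean of each $Z_{aa}$ is at most its value at that start. Let $\Gamma_t$ be the value of $\Gamma$ there. Using (3) and then (16),

$$J_{t+1}:=\mathbb E\sum_{e\text{ in round }t+1}\rho_e\le\tfrac32\,\mathbb E\operatorname{tr}(\Gamma_t-Y)+2\,\mathbb E\|Y'\|_{\rm m}\le\tfrac72\,\mathbb E\|Y'\|_{\rm m}.$$

The update of $w$ gives $\mathbb E\sum_aw_a\le2\theta^2\sum_{s\le t}J_s+Cn\sqrt\theta$. By (18) and Gronwall's inequality, $\max_tJ_t\le Cyn+o(n)$. The discarding rule does not involve $y$, and $y$ can be arbitrarily small. Hence $\max_tJ_t=o(n)$, and the final $w$ satisfies $\mathbb E\sum_aw_a=o(n)$.

At most $\sum_e\rho_e$ edges have $\rho_e>1$. At most $\sum_aw_a/c$ vertices ever have $w_a>c$, and each has at most $C_0/\theta^2$ edges. The expected number of discarded edges is therefore $o(n/\theta^2)$.

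**The inverse and the determinant.** Lemma 1 now applies with $\Omega=I$ and gives the claim about $H_t^{-1}$. Write $G=H_t^{-1}$, and use $\Xi=\Xi_t$ and $S=S_t$ from Appendix A.4. Then

$$\log\det H_{t+1}-\log\det H_t=-\theta\operatorname{tr}(G\Xi)+\theta^2\operatorname{tr}(GS)-\tfrac{\theta^2}2\operatorname{tr}(G\Xi G\Xi)+O(\theta^3n).$$

Its conditional mean is

$$\theta^2\sum_e\mathbb E_t[\sigma_e^2]\Big(1-(G_{aa}-1)(G_{bb}-1)-G_{ab}^2\Big)+O(\theta^3n).$$

By (3) and $\|G\|\le1/(2c)$, the two subtracted terms total at most $C\theta^2\|G-I\|_{\rm m}$ in absolute value. Summing over rounds completes the proof. ∎
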